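# Guessing a password through pseudo-random jamming (on the effect of limited independence)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A friendly jammer erases each character of a password of length $k$ with probability $p$, and a listener must guess what is missing. The jammer is only pseudo-random: any $\delta k$ of its decisions are independent, but nothing is promised of larger collections. We ask how far the listener's guesswork can move from its value under Bernoulli jamming when the password's characters may be dependent, so that the number of erasures no longer determines the answer. For $2p<\delta<1$ and any finite alphabet, we find in closed form the largest decrease and the largest increase in the growth rate of the average guesswork, over all password distributions and all such jammers. Uniform passwords attain both. For the class of weakly dependent sources, which includes Markov chains with positive transition probabilities, we identify for every $p$ and every positive moment the least $\delta$ that rules out a decrease. For the average guesswork at $p=0.1$, it is about $0.03$ for bits, $0.41$ for decimal digits and $0.96$ for bytes.

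## I. Introduction

This paper asks how random a jammer must be in order to protect a password whose distribution it does not know. To fix ideas, suppose that an access token sends its credential by radio while a cooperating transmitter blanks out some of the characters. The blanking pattern comes from a generator whose output is certified to look independent on any set of positions up to a given size. The credential comes from elsewhere, and may contain check digits, repeated fields or natural language. Does an eavesdropper have as much guessing to do as if the jammer had tossed coins?

The question arises from the work of Christiansen, Duffy, du Pin Calmon and Médard [1]. They showed that, for i.i.d. characters, the average guesswork is governed by the large deviations of the number of erasures. A Bernoulli channel can therefore be harder to guess through than a noisier deterministic one, and they proposed exploiting this with a pseudo-noise jammer that appears Bernoulli to the eavesdropper. The advantage comes from exponentially rare erasure patterns, however, and a pseudo-random generator need not produce them.

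For $\delta k$-wise independent jamming with $2p<\delta<1$, Theorem 1 gives the exact worst-case change, in each direction, in the growth rate of the average guesswork. It makes no assumption on the source. Corollary 1 turns these bounds into thresholds on $\delta$. Theorem 2 treats every positive moment. It gives the exact threshold against a decrease for weakly dependent sources at every $p$, and a sufficient condition for arbitrary sources when $p<1/2$. In both exact results the extremal password is the uniform one: dependence among the characters does not increase what is demanded of the jammer.

Guesswork was introduced in [2] and related to Rényi entropy in [3]–[5]. Later studies of guessing with side information, such as [6], [7], use a specified channel law. We know of no earlier treatment in which only the order of independence of the erasures is specified.

Much is known about sums of variables with limited independence. Schmidt, Siegel and Srinivasan [8] recover the Chernoff bound at level $yk$ from independence of order about $k(y-p)/(1-p)$. Tietäväinen's bound [9] and the constructions in [10], [11] concern the values such a sum must take, and [12]–[14] study the probability that every variable equals one. Results on sums do not settle our question. For dependent characters, even an exactly binomial number of erasures can give the wrong growth rate (Section IV). Product tests are treated in [15], with added noise and additive error, whereas we need relative error for expectations dominated by rare events.

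## II. Guesswork and pseudo-random erasures

Let $\mathbb A=\{0,\dots,m-1\}$ with $m\ge2$. A *source* is any sequence of random words $W_k\in\mathbb A^k$. No relation between different lengths is required. The listener is told a set $S\subseteq[k]=\{1,\dots,k\}$ of erased positions and the characters outside it, and tries the possible words in decreasing order of probability. The number of attempts is $G(W_k|S)$.

We identify sets with their indicator vectors, use natural logarithms and write $\bar x=1-x$. Relative entropy is $D(\cdot\|\cdot)$, with a number standing for the corresponding Bernoulli law. Fix $p\in(0,1)$, and let $\mu$ be the law of independent Bernoulli$(p)$ erasures.

**Assumption 1.** The erased set $S_k$ is independent of $W_k$. Any $t_k$ of its coordinates are independent Bernoulli$(p)$ variables, where $\liminf t_k/k\ge\delta$.

We call such a sequence a *$(p,\delta)$-jammer*. Every polynomial of degree at most $t_k$ in the coordinates of $S_k$ has the same expectation as under $\mu$. A standard example, for $p=1/2$, is a uniformly chosen word of a binary linear code with dual distance greater than $t_k$ [16].

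The following is Arikan's inequality, applied to a fixed erasure pattern.

**Proposition 1 ([3]).** For $\alpha>0$, let
$$\Phi(S)=\sum_{w_{S^c}}\Big(\sum_{w_S}P(W_k=w)^{1/(1+\alpha)}\Big)^{1+\alpha}.$$
Then $(1+k\log m)^{-\alpha}\,\Phi(S)\le E\,G(W_k|S)^\alpha\le\Phi(S)$.

The quantity of interest is therefore
$$\Delta_k(\alpha)=\frac1k\log\frac{E\,G(W_k|S_k)^\alpha}{E_\mu\,G(W_k|S)^\alpha}=\frac1k\log\frac{E\,\Phi(S_k)}{E_\mu\Phi}+o(1).$$
Set
$$z=m^\alpha,\qquad q=\frac{pz}{\bar p+pz}.$$
For the uniform source $\Phi(S)=z^{|S|}$, and $q$ is the erased fraction that dominates $E_\mu\Phi$. For every source, $\Phi(\emptyset)=1$ and
$$\Phi(S)\le\Phi(S\cup\{i\})\le z\,\Phi(S),\tag{1}$$
because any $m$ non-negative numbers satisfy $\sum a_j^{1+\alpha}\le(\sum a_j)^{1+\alpha}\le m^\alpha\sum a_j^{1+\alpha}$.

The thresholds involve the following function of $y\in[p,1]$:
$$d(y)=\begin{cases}\dfrac{y-2p}{1-2p}&\text{if }p<1/2\text{ and }y\ge4p\bar p,\\[2mm]2\big(\sqrt{y\bar p}-\sqrt{p\bar y}\big)^2&\text{otherwise.}\end{cases}$$
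It is continuous and strictly increasing, with $d(p)=0$ and $d(1)=\min\{1,2\bar p\}$. When $p<1/2$, its two branches meet at the value $2p$. For $0<\delta<d(1)$, write $y_\delta=d^{-1}(\delta)$.

## III. Jammed guesswork - General results

Our main result concerns the average guesswork.

**Theorem 1.** Let $2p<\delta<1$ and $\alpha=1$, so that $q=pm/(\bar p+pm)$ and $y_\delta=2p+(1-2p)\delta$. For every source and every $(p,\delta)$-jammer,
$$\liminf_{k\to\infty}\Delta_k(1)\ge-D\big(\min\{y_\delta,q\}\,\|\,q\big),\tag{2}$$
$$\limsup_{k\to\infty}\Delta_k(1)\le\max\Big\{0,\ \log q+(1-\delta)\log\frac{\bar p}{p}\Big\}.\tag{3}$$
Each bound is attained, as a limit, by the uniform source and some $(p,\delta)$-jammer.

The proof writes $\Phi$ as a positive combination of product functions and bounds the independence that each product requires. We prepare it with three lemmas.

For $s\in(0,1]$ and $r>0$, define
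$$c_s(r)=\frac{p(1-s^2)r+2p\bar p\,(s\sqrt r-1)^2}{\bar p+pr}.$$
The *ratios* of a positive function $\psi$ on $\{0,1\}^L$ are the numbers $\psi(\sigma\cup\{i\})/\psi(\sigma)$ with $i\notin\sigma$. We say that $\psi$ has *cost at most $c$* if, for some $s$, all its ratios satisfy $c_s(r)\le c$.

**Lemma 1.** Let $\zeta\ge1$ and $y=p\zeta/(\bar p+p\zeta)$. A function with ratios in $[1,\zeta]$ has cost at most $d(y)$. A function with ratios in $(0,\zeta]$ has cost at most $\max\{2p,d(y)\}$.

*Proof.* If $y$ is on the linear branch of $d$, take $s=2\bar p/((1-2p)\sqrt\zeta)$, which is then at most $1$. Otherwise take $s=1$. Substitution gives $c_s(\zeta)=d(y)$ in both cases. The inequality $c_s(r)\le c$ is equivalent to
$$p(1-s^2)+2p\bar ps^2-cp-\frac{4p\bar ps}{\sqrt r}-\frac{\bar p(c-2p)}{r}\le0.$$
For $c\ge2p$, the left side increases with $r$. This proves the second claim, and the first on the linear branch. On the other branch, $c_1(r)=d(pr/(\bar p+pr))$ is increasing on $[1,\zeta]$. ∎

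The next lemma is the central estimate. It shows that a jammer cannot avoid the patterns favored by a function of cost below $\delta$. Testing against a square times a low-degree factor goes back to [9], and controlling the degree through a Dirichlet form is in the spirit of [17]. Write $\nu_\psi$ for the probability law proportional to $\psi\mu$.

**Lemma 2.** Fix $L$, a number $c<\delta$, and finitely many pairs $(\varphi,\psi)$ of positive functions on $\{0,1\}^L$, each with a bound on the cost of $\psi$. Take $n=\lfloor k/L\rfloor$ disjoint blocks of length $L$. Assign a pair $(\varphi_b,\psi_b)$ to each block $b$ so that the cost bounds average at most $c$. Then every $(p,\delta)$-jammer satisfies
$$\log E\prod_b\varphi_b(S_k^b)\ge\sum_b\Big(\log E_\mu\varphi_b-D(\nu_{\psi_b}\|\nu_{\varphi_b})\Big)-o(k),$$
uniformly over assignments, where $S_k^b$ is the pattern in block $b$.

*Proof.* Discard the positions outside the blocks and normalize so that $E_\mu\psi_b=1$. Let $\psi(S)=\prod_b\psi_b(S^b)$ and $\nu=\psi\mu$. Let $s_i$ be the parameter in the cost bound of the block containing $i$.

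We first approximate $\psi$ by a non-negative polynomial of low degree. For a set $A$ of positions, define a function of the coordinates outside $A$ by
$$g_A(S)=\Big(\psi(S\cup A)\prod_{i\in A}(1-s_i^2)\prod_{i\in S\setminus A}s_i^2\Big)^{1/2}.$$
Then $\psi(S)=\sum_A\mathbf 1\{A\subseteq S\}\,g_A(S)^2$. Expand $g_A=\sum_{V\cap A=\emptyset}\hat g_A(V)\chi_V$ in the orthonormal basis
$$\chi_V(S)=\prod_{i\in V}\frac{\mathbf 1\{i\in S\}-p}{\sqrt{p\bar p}}.$$
By Parseval's identity, the numbers $p^{|A|}\hat g_A(V)^2$ sum to one, so they define a random pair $(A,V)$. Its restrictions to different blocks are independent, because $g_A$ factorizes over blocks.

Let $\psi^{(0)}$ and $\psi^{(1)}$ denote $\psi$ with coordinate $i$ set to $0$ and to $1$. Summing over the other elements of $A$ gives
$$P(i\in A)=p(1-s_i^2)E_\mu\psi^{(1)},\qquad P(i\in V)=p\bar p\,E_\mu\Big(s_i\sqrt{\psi^{(1)}}-\sqrt{\psi^{(0)}}\Big)^2.$$
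The second formula uses $\sum_{V\ni i}\hat g(V)^2=p\bar p\,E_\mu(g^{(1)}-g^{(0)})^2$. Hence
$$P(i\in A)+2P(i\in V)=E_\mu\Big[\big(\bar p\psi^{(0)}+p\psi^{(1)}\big)\,c_{s_i}\big(\psi^{(1)}/\psi^{(0)}\big)\Big],$$
which is at most the cost bound of the block containing $i$. Thus $|A|+2|V|$ has mean at most $ck$ and variance $O(k)$, and
$$P(|A|+2|V|>t_k-2L)=O(1/k).$$

Let $h_A$ retain the terms of $g_A$ with $|A|+2|V|\le t_k-2L$, and put
$$R(S)=\sum_A\mathbf 1\{A\subseteq S\}\,h_A(S)^2.$$
Then $R\ge0$, $\deg R\le t_k-2L$ and $E_\mu R\le1$. Applying Cauchy–Schwarz to $(g_A-h_A)(g_A+h_A)$ gives $E_\mu|R-\psi|=O(k^{-1/2})$.

We now localize. Let $N_{j\sigma}(S)$ count the blocks that carry the $j$th pair and show the pattern $\sigma$, and set
$$Z=k^{-2}\sum_{j,\sigma}(N_{j\sigma}-E_\nu N_{j\sigma})^2.$$
This polynomial has degree at most $2L$, lies in $[0,4]$, and satisfies $E_\nu Z=O(1/k)$. For fixed $\eta>0$, Assumption 1 gives
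$$E\big[R(S_k)(\eta^2-Z(S_k))\big]=E_\mu\big[R(\eta^2-Z)\big]\longrightarrow\eta^2.$$
So, for large $k$,
$$E\big[R(S_k)\mathbf 1\{Z(S_k)<\eta^2\}\big]\ge1/2.\tag{4}$$

Permuting blocks that carry the same pair leaves $R$ unchanged. It is therefore constant on each set $\mathcal T$ of patterns with given counts, and $R\le1/\mu(\mathcal T)$ there. With $n_j=\sum_\sigma N_{j\sigma}$, Stirling's formula gives
$$-\log\mu(\mathcal T)=\sum_jn_jD(N_{j\cdot}/n_j\,\|\,\mu)+O(\log k).$$
The sum is continuous and homogeneous of degree one in the counts, as is $\sum_b\log\varphi_b(S^b)$. By uniform continuity, there is $\omega(\eta)$, tending to zero with $\eta$, such that on $\{Z<\eta^2\}$
$$\log R\le\sum_bD(\nu_{\psi_b}\|\mu)+k\omega(\eta)+O(\log k),$$
$$\sum_b\log\varphi_b(S^b)\ge\sum_bE_{\nu_{\psi_b}}\log\varphi_b-k\omega(\eta).$$
Combine these with (4) and the identity
$$E_{\nu_{\psi_b}}\log\varphi_b-D(\nu_{\psi_b}\|\mu)=\log E_\mu\varphi_b-D(\nu_{\psi_b}\|\nu_{\varphi_b}),$$
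and let $\eta\downarrow0$. Every estimate was uniform over assignments. ∎

The last lemma concerns only the number of erasures. It is auxiliary, and its tools are classical: paired integer roots [18], [13], constrained equilibrium measures for the binomial weight [19], and superpositions of arcsine laws [20]. We prove it in the form needed. Let $b_k$ be the Binomial$(k,p)$ mass function.

**Lemma 3.** Let $0<\delta<d(1)$.

(i) Some $(p,\delta)$-jammer has $|S_k|\le(y_\delta+o(1))k$ and $P(|S_k|=j)\le2b_k(j)$ for all $j$.

(ii) If $\delta>2p$, some $(p,\delta)$-jammer has $P(|S_k|=j)\ge b_k(j)/2$ for all $j$, and $P(|S_k|=k)\ge(p^\delta\bar p^{1-\delta})^ke^{-o(k)}$.

(iii) If $\delta>2p$, there is a continuous function $J$, equal to $D(\cdot\|p)$ on $[0,y_\delta]$ and concave on $[y_\delta,1]$, with $J(1)=-\log(p^\delta\bar p^{1-\delta})$, that has the following property. For $0\le j\le k$, some polynomial $\pi_{k,j}$ of degree at most $\delta k$ is non-negative on the integers, equals $1$ at $j$, and satisfies, uniformly in $j$,
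$$\sum_ib_k(i)\pi_{k,j}(i)\le e^{-kJ(j/k)+o(k)}.$$

*Proof.* Abbreviate $D(y)=D(y\|p)$. We first construct a density $0\le u\le1$ of mass $\delta$, carried by an interval $K\subseteq[0,1]$ with right endpoint $y_\delta$. For a suitable constant $\kappa$, its potential $U(y)=\kappa+\int\log|y-v|\,u(v)\,dv$ will satisfy
$$U\ge D\text{ on }K,\qquad U<D\text{ on }(y_\delta,1].\tag{5}$$

*The density for $\delta\le2p$.* Put $\tau=\delta/2\le\min\{p,\bar p\}$ and $e_\pm(v)=(\sqrt{p\bar v}\pm\sqrt{v\bar p})^2$. The polynomial
$$Q(y,v)=(y-e_-(v))(y-e_+(v))=(p\bar y+\bar py-v)^2-4p\bar py\bar y$$
is symmetric in $y$ and $v$. Define
$$u(y)=\frac2\pi\int_0^\tau\mathbf 1\{Q(y,v)<0\}\,|Q(y,v)|^{-1/2}\,dv.$$
In either variable, the integrand divided by $\pi$ is an arcsine density. Integrating first in $y$ gives $\int u=\delta$. For fixed $y$, the arcsine law in $v$ has median $p\bar y+\bar py\ge\tau$, so $u\le1$. Moreover, $u$ vanishes outside $K=\{y:e_-(y)\le\tau\}$.

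The logarithmic potential of the arcsine law on $[e_-(v),e_+(v)]$ is constant on that interval, which contains $p$, and has derivative $\pm Q^{-1/2}$ on its two sides. Hence, for almost every $y\in(0,1)$,
$$U'(y)=2\operatorname{sgn}(y-p)\int_0^{\min\{\tau,e_-(y)\}}Q(y,v)^{-1/2}\,dv.$$
On the other hand,
$$2\int_0^{e_-(y)}Q(y,v)^{-1/2}\,dv=2\log\frac{\sqrt{e_+(y)}+\sqrt{e_-(y)}}{\sqrt{e_+(y)}-\sqrt{e_-(y)}}=|D'(y)|.$$
Choosing $U(p)=0$ gives $U=D$ on $K$, and (5) follows. Since $1-e_\pm(v)=(\sqrt{\bar p\bar v}\mp\sqrt{pv})^2$, the same elementary integral gives
$$U(1)=\int_0^\tau\log\frac{\bar p\bar v}{pv}\,dv.$$
For $\tau=p$, this equals $-2p\log p-(1-2p)\log\bar p$.

*The density for $\delta>2p$.* Here $p<1/2$. Let $u_0,U_0$ be the functions just built for mass $2p$, whose interval is $[0,4p\bar p]$. Put $a=(\delta-2p)/(1-2p)$ and $y'=(y-a)/(1-a)$. Take $u=1$ on $[0,a)$ and $u(y)=u_0(y')$ on $[a,1]$. This has mass $\delta$ and is carried by $K=[0,y_\delta]$. Choose $U(a)=D(a)$. Differentiation gives
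$$(U-D)'(y)=U_0'(y')-\log\frac{\bar p|y'|}{p(1-y')}.\tag{6}$$
For $y\ge a$, it follows that $(U-D)(y)=(1-a)(U_0-D)(y')$. Thus $U=D$ on $[a,y_\delta]$, $U<D$ on $(y_\delta,1]$, and $U(1)=-\log(p^\delta\bar p^{1-\delta})$.

For $y<a$, put $\theta_1=\sqrt{p(1-y')}$, $\theta_2=\sqrt{\bar p|y'|}$ and $M=\theta_1^2-\theta_2^2<p$. Then
$$-\tfrac12U_0'(y')=\int_0^p\frac{dv}{\sqrt{(M-v)^2+4\theta_1^2\theta_2^2}}\ge\operatorname{arsinh}\frac{M}{2\theta_1\theta_2}=\log\frac{\theta_1}{\theta_2}.$$
So (6) is non-positive on $(0,a)$, and $U\ge D$ there. This completes (5).

*Discretization.* Suppose $X_k\subseteq\{0,\dots,k\}$ and that masses $1/k$ at the points of $X_k/k$ converge weakly to $u(v)\,dv$. Then, uniformly in $0\le j\le k$,
$$\prod_{x\in X_k\setminus\{j\}}\frac{|j-x|}{k}=e^{k(U(j/k)-\kappa)+o(k)}.\tag{7}$$
Indeed, the normalized logarithms converge uniformly once $\log|\cdot|$ is replaced by $\log\max\{|\cdot|,\eta\}$. That replacement changes each side by at most $2\eta$, since the points are distinct integers and $u\le1$.

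*Parts (i) and (ii).* Put $x$ in $X_k$ when $\lfloor k\int_0^yu\rfloor$ increases between $y=x/k$ and $y=(x+1)/k$. This gives $\lfloor\delta k\rfloor$ points, all within distance $1$ of $kK$. Let $\ell_x$ be their Lagrange interpolation polynomials. By (5), (7) and Stirling's formula,
$$|\ell_x(j)|\le b_k(x)\,e^{kU(j/k)+o(k)}\qquad(x\in X_k,\ j\notin X_k).$$
Let $\rho_j$ be the signed measure with mass $1$ at $j$ and mass $-\ell_x(j)$ at each $x\in X_k$. It annihilates all polynomials of degree less than $|X_k|$. For small $\epsilon>0$, consider
$$b_k-\sum_{j>(y_\delta+\epsilon)k}b_k(j)\rho_j\qquad\text{and}\qquad b_k+e^{-k(U(1)+\epsilon)}\rho_k.$$
In both, the mass at each $x\in X_k$ changes by an exponentially small fraction of $b_k(x)$. For the first, this uses the fact that $D-U$ is bounded away from zero on $[y_\delta+\epsilon,1]$. For large $k$, both are therefore probability laws whose moments of order less than $|X_k|$ agree with those of $b_k$.

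Draw a size from either law, and erase a uniformly chosen set of that size. Matching factorial moments gives $P(I\subseteq S_k)=p^{|I|}$ whenever $|I|<|X_k|$, which is the required independence. Letting $\epsilon$ decrease sufficiently slowly with $k$ proves (i) and (ii).

*Part (iii).* Take $J=\min\{U,D\}$. It has the stated form, because $U$ is concave to the right of $K$. This time, put the pair $\{2i,2i+1\}$ in $X_k$ when $\lfloor\frac k2\int_0^yu\rfloor$ increases between $y=2i/k$ and $y=(2i+2)/k$. There are at most $\delta k$ points, and they include every integer in $[0,ak-2]$.

Remove the pair containing $j$, if there is one, and let $\pi(i)=\prod_x((i-x)/k)$ over the remaining points. Its roots come in adjacent pairs, so $\pi\ge0$ on the integers. The removal affects (7) by a factor of at most $k^2$.

Outside the removed pair, either $\pi(i)=0$ or $i/k>a-2/k$, in which case $U(i/k)\le D(i/k)+o(1)$. Thus $b_k(i)\pi(i)/\pi(j)\le e^{-kU(j/k)+o(k)}$ for such $i$. On the removed pair, the same quantity is at most $e^{-kD(j/k)+o(k)}$. Take $\pi_{k,j}=\pi/\pi(j)$. ∎

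*Proof of Theorem 1.* Let $f(w)=P(W_k=w)^{1/2}$, with unitary Fourier transform $\hat f$ on $\mathbb Z_m^k$. If $\Pi_S$ averages over the characters in $S$, then $\Phi(S)=m^{|S|}\|\Pi_Sf\|_2^2$. This projection keeps exactly the frequencies that vanish on $S$. Therefore
$$\Phi(S)=\sum_{T\subseteq[k]}\lambda_T\,\mathbf 1\{S\cap T=\emptyset\}\,m^{|S|},\qquad\lambda_T=\sum_{\operatorname{supp}\xi=T}|\hat f(\xi)|^2\ge0,\tag{8}$$
a form of the MacWilliams identity [16]. The source enters only through the weights $\lambda_T$.

*The lower bound.* Fix $\eta\in(0,1)$ and define
$$\Psi(S)=\sum_{V\subseteq S}\eta^{|V|}\Phi(S\setminus V)=\sum_T\lambda_T\,\eta^{|S\cap T|}(m+\eta)^{|S\setminus T|}.$$
By (1), $\Phi\le\Psi\le(1+\eta)^k\Phi$. Choose $y$ with $p<y<\min\{y_\delta,q\}$, and let $\zeta=y\bar p/(p\bar y)$.

For each $T$, apply Lemma 2 with $L=1$. Use the pair $(\eta^\sigma,\eta^\sigma)$ on $T$ and the pair $((m+\eta)^\sigma,\zeta^\sigma)$ off $T$, where $\sigma\in\{0,1\}$. By Lemma 1, all costs are at most $\max\{2p,d(y)\}<\delta$. The divergence in Lemma 2 is zero on $T$ and is $D(y\|q_\eta)$ off $T$, where $q_\eta=p(m+\eta)/(\bar p+p(m+\eta))$. The estimate is uniform in $T$, so we may sum with the weights $\lambda_T$:
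$$E\,\Psi(S_k)\ge e^{-kD(y\|q_\eta)-o(k)}E_\mu\Psi.$$
Hence $\liminf\Delta_k(1)\ge-D(y\|q_\eta)-\log(1+\eta)$. Letting $\eta\downarrow0$ and $y\uparrow\min\{y_\delta,q\}$ gives (2).

*The upper bound.* Use Lemma 3(iii) with $\delta'\in(2p,\delta)$ in place of $\delta$. Fix $T$ and put $n=k-|T|$. The polynomial
$$\pi_{|T|,0}(|S\cap T|)\,\pi_{n,j}(|S\setminus T|),$$
with $\pi_{0,0}=1$, has degree at most $\delta'k$ and dominates the indicator of $\{S\cap T=\emptyset,\ |S|=j\}$. Its two factors are independent under $\mu$, and $J(0)=-\log\bar p$. Multiplying by $m^j$ and summing over $j$ gives, uniformly in $T$,
$$E\big[\mathbf 1\{S_k\cap T=\emptyset\}m^{|S_k|}\big]\le\bar p^{|T|}\exp\Big(n\max_y\big(y\log m-J(y)\big)+o(k)\Big).$$
On $[0,y_{\delta'}]$, the function being maximized is at most $\log(\bar p+pm)$. On $[y_{\delta'},1]$, it is convex. Its maximum is therefore at most
$$\max\{\log(\bar p+pm),\ \log m-J(1)\}=\log(\bar p+pm)+\max\Big\{0,\ \log q+(1-\delta')\log\frac{\bar p}p\Big\}.$$
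The corresponding expectation under $\mu$ is $\bar p^{|T|}(\bar p+pm)^n$. Summing in (8), using $n\le k$, and letting $\delta'\uparrow\delta$ gives (3).

*Attainment.* For the uniform source, the jammer of Lemma 3(i) gives
$$\frac{E\,\Phi(S_k)}{E_\mu\Phi}\le2P\big(\mathrm{Bin}(k,q)\le(y_\delta+o(1))k\big),\tag{9}$$
which matches (2) by the Chernoff bound. The jammer of Lemma 3(ii) gives both $E\,\Phi(S_k)\ge E_\mu\Phi/2$ and $E\,\Phi(S_k)\ge(mp^\delta\bar p^{1-\delta})^ke^{-o(k)}$, which together match (3). ∎

Setting the two bounds to zero identifies when pseudo-random jamming can stand in for Bernoulli jamming.

**Corollary 1.** In the setting of Theorem 1, let
$$\delta^-=\frac{q-2p}{1-2p},\qquad\delta^+=1-\frac{\log(1/q)}{\log(\bar p/p)}.$$
Then $\liminf\Delta_k(1)\ge0$ for all sources and all $(p,\delta)$-jammers if and only if $\delta\ge\delta^-$. Moreover, $\Delta_k(1)\to0$ for all of them if and only if $\delta\ge\max\{\delta^-,\delta^+\}$.

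If $m>4\bar p^2/(1-2p)^2$, then $\delta^->2p$. Since lowering $\delta$ only admits more jammers, $\delta^-=d(q)$ is then the exact threshold against a decrease among all $\delta\in(0,1)$.

Representation (8) is special to the first moment. To obtain exact thresholds for other moments, and for small alphabets, we restrict the memory of the source.

**Assumption 2.** The words $W_k$ are initial segments of a stationary process. There is a constant $C$ such that all finite words $w,w'$ satisfy
$$C^{-1}P(w)P(w')\le P(ww')\le C\,P(w)P(w').$$

We call such sources *weakly dependent*. They include i.i.d. sources, and stationary finite-state Markov and hidden Markov sources with strictly positive transition probabilities.

**Theorem 2.** Let $\alpha>0$, $p,\delta\in(0,1)$ and $q=pm^\alpha/(\bar p+pm^\alpha)$.

(a) The inequality $\liminf\Delta_k(\alpha)\ge0$ holds for all weakly dependent sources and all $(p,\delta)$-jammers if and only if $\delta\ge d(q)$.

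(b) If $p<1/2$ and $\delta>q+2p\bar q$, it holds for all sources and all $(p,\delta)$-jammers.

*Proof.* (a) If $\delta<d(q)$, then $y_\delta<q$. Inequality (9) holds for every $\alpha>0$, and shows that the uniform source can lose $D(y_\delta\|q)>0$.

Suppose $\delta\ge d(q)$. Fix $L$, let $n=\lfloor k/L\rfloor$, and let $\varphi$ be the function $\Phi$ for words of length $L$. As a function of the word probabilities, $\Phi$ is increasing, homogeneous of degree one, and multiplicative over independent blocks. By Assumption 2 and (1), $\Phi(S)$ is therefore within a factor $C^nz^L$ of $\prod_b\varphi(S^b)$.

For $\gamma\in(0,1)$, the ratios of $\psi=\varphi^\gamma$ lie in $[1,z^\gamma]$. By Lemma 1, its cost is strictly less than $d(q)$. Lemma 2 gives
$$\liminf_{k\to\infty}\Delta_k(\alpha)\ge-\frac{2\log C+D(\nu_\psi\|\nu_\varphi)}{L}.$$
Let $\gamma\uparrow1$ and then $L\to\infty$.

(b) Choose $y\in(q,1)$ with $y+2p\bar y<\delta$. Form $S'$ from $S_k$ by replacing each coordinate, independently with probability $\eta\in(0,1)$, by a fresh Bernoulli$(p)$ variable. This operation preserves $\mu$.

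For a fixed set $T$, the probability $P(S'=T\mid S_k)$ is a product of positive functions of single coordinates. Off $T$, their ratio is less than one, so their cost is at most $2p$ by Lemma 1. On $T$, the same lemma bounds their cost by $1$. Lemma 2 with $\psi=\varphi$ gives
$$P(S'=T)\ge e^{-o(k)}\mu(T),\quad\text{uniformly for }|T|\le yk.$$
By (1), under the law proportional to $\Phi\mu$, each position is erased with conditional probability at most $q$ given the others. The number of erasures under that law is thus stochastically dominated by $\mathrm{Bin}(k,q)$. Sets with $|T|\le yk$ consequently carry at least half of $E_\mu\Phi$ for large $k$, and $E\,\Phi(S')\ge e^{-o(k)}E_\mu\Phi$.

Finally, (1) gives $\Phi(S')\le z^{|S'\setminus S_k|}\Phi(S_k)$, so $E\,\Phi(S')\le(1+\eta z)^kE\,\Phi(S_k)$. Let $\eta\downarrow0$. ∎

## IV. Examples

Throughout this section, $p=0.1$ and $\alpha=1$.

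We first illustrate why the number of erasures is not enough. Let the password consist of $k/2$ fair bits, each sent twice. Then $\Phi(S)=2^{N}$, where $N$ is the number of pairs that are wholly erased. Bernoulli jamming gives the growth rate $\frac12\log1.01>0$. Now draw the number of erasures from the same binomial law, but place them in distinct pairs for as long as possible. Then
$$E\,\Phi(S_k)\le1+2^{-k/2}(1.1)^k,$$
and the growth rate is zero. The two jammers have identical erasure-count distributions, yet only one makes guessing exponentially hard on average.

The table shows how the thresholds depend on the alphabet.

| $m$ | $q$ | No decrease: $d(q)$ | No change: $\delta^+$ |
|---|---|---|---|
| 2 | 0.182 | 0.028 | 0.224 |
| 10 | 0.526 | 0.408 | 0.708 |
| 26 | 0.743 | 0.679 | 0.865 |
| 256 | 0.966 | 0.958 | 0.984 |

The entry $0.028$ is the exact threshold, to the precision shown, over weakly dependent binary sources. Every other threshold in the table is exact over all sources. For large alphabets, the average guesswork is dominated by patterns that erase nearly everything, and guaranteeing those patterns takes nearly full independence.

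The possible loss is enough to undo the advantage found in [1]. Take uniform decimal digits, and give the intended receiver a deterministic channel that erases $27\%$ of them. Its growth rate is $0.27\log10\approx0.622$. An eavesdropper with $10\%$ Bernoulli erasures faces the larger rate $\log1.9\approx0.642$. With $\delta=1/4$, however, $y_\delta=0.4$, and Theorem 1 supplies a jammer for which the eavesdropper's rate is
$$\log1.9-D(0.4\,\|\,10/19)\approx0.610.$$
This jammer looks exactly Bernoulli on every set of up to about a quarter of the positions, but it leaves the eavesdropper with the easier task.

## V. Conclusions

For $2p<\delta<1$, we have determined how much $\delta k$-wise independent jamming can change the growth rate of the average guesswork, in the worst case over all password distributions. Uniform passwords are extremal in both directions. They also set the threshold against a decrease for weakly dependent sources, at every erasure probability and every positive moment. In these settings, the order of independence can be chosen from the alphabet size, the erasure probability and the moment of interest alone.

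These are worst-case statements about what limited independence guarantees, and a particular generator may do better. For arbitrary sources, we have not determined the worst case when $\delta\le2p$. For $\alpha\ne1$ and $p<1/2$, we have only located their threshold between $d(q)$ and $q+2p\bar q$. It would be interesting to know whether some source with long-range structure, such as an algebraic code, needs more independence than the uniform one.

## References

[1] M. M. Christiansen, K. R. Duffy, F. du Pin Calmon and M. Médard, "Guessing a password over a wireless channel (on the effect of noise non-uniformity)," arXiv:1311.1053, 2013.

[2] J. L. Massey, "Guessing and entropy," *Proc. IEEE ISIT*, 1994.

[3] E. Arikan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[4] C.-E. Pfister and W. G. Sullivan, "Rényi entropy, guesswork moments, and large deviations," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

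[5] M. M. Christiansen and K. R. Duffy, "Guesswork, large deviations, and Shannon entropy," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[6] S. Salamatian, W. Huleihel, A. Beirami, A. Cohen and M. Médard, "Centralized vs decentralized targeted brute-force attacks: guessing with side-information," *IEEE Trans. Inf. Forensics Security*, vol. 15, 2020.

[7] A. Girish, A. P. Motter and E. Telatar, "Tail exponents of conditional guesswork via the method of types," arXiv:2608.17949, 2026.

[8] J. P. Schmidt, A. Siegel and A. Srinivasan, "Chernoff–Hoeffding bounds for applications with limited independence," *SIAM J. Discrete Math.*, vol. 8, 1995.

[9] A. Tietäväinen, "An upper bound on the covering radius as a function of the dual distance," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[10] L. Bazzi, "On the tightness of Tietäväinen's bound for distributions with limited independence," arXiv:1707.00552, 2017.

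[11] H. Derksen, P. Ivanov, C. H. Lee and E. Viola, "Pseudorandomness, symmetry, smoothing: II," arXiv:2407.12110, 2024.

[12] I. Benjamini, O. Gurel-Gurevich and R. Peled, "On k-wise independent distributions and Boolean functions," arXiv:1201.3261, 2012.

[13] R. Peled, A. Yadin and A. Yehudayoff, "The maximal probability that k-wise independent bits are all 1," arXiv:0801.0059.

[14] D. Berend, P. A. Ernst, A. Kontorovich and R. Kumar, "Exact expressions for the maximal probability that all k-wise independent bits are 1," arXiv:2407.18688, 2024.

[15] E. Haramaty, C. H. Lee and E. Viola, "Bounded independence plus noise fools products," *SIAM J. Comput.*, vol. 47, 2018.

[16] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[17] M. Navon and A. Samorodnitsky, "Linear programming bounds for codes via a covering argument," *Discrete Comput. Geom.*, vol. 41, 2009.

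[18] A. Prékopa, "Boole–Bonferroni inequalities and linear programming," *Oper. Res.*, vol. 36, 1988.

[19] P. D. Dragnev and E. B. Saff, "A problem in potential theory and zero asymptotics of Krawtchouk polynomials," *J. Approx. Theory*, vol. 102, 2000.

[20] A. B. J. Kuijlaars and W. Van Assche, "The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients," *J. Approx. Theory*, vol. 99, 1999.
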